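# ON THE NECESSARY DENSITY FOR SPECTRUM-BLIND SAMPLING IN GAUSSIAN NOISE: A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gastpar and Bresler found a necessary condition on the sampling density for recovering the spectral support of a multiband sequence with a given probability of error. Their model has a uniformly distributed support, Gaussian amplitudes and white Gaussian noise. In this paper, we prove the same condition, for every length and every sampling pattern, by applying $\ln t\le t-1$ once to an explicit random variable of mean one. No theorem of information theory is used. The argument also determines when the condition holds with equality.

## 1. INTRODUCTION

A multiband sequence occupies only some of the available frequencies. Without noise, it can typically be recovered from suitably placed samples whose density barely exceeds the occupied fraction, even when the occupied frequencies are unknown [1]. With noise, they may be identified incorrectly. For a Gaussian model, Gastpar and Bresler [2, Lemma 1] related the probability of this event to the sampling density. Their condition is an early example of the lower bounds later developed for sparse support recovery [3, 4, 5].

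The proof in [2] combines five results: the data processing lemma, the chain rule for mutual information, the capacity of the Gaussian channel, Fano's inequality, and the mutual information of a Gaussian vector channel. Standard methods offer two shorter routes. One combines Fano's inequality with the maximum entropy property of the Gaussian law, as is done in [3] for a related model. The other applies the data processing inequality for relative entropy to a reference distribution, as in [6, 7]. Each still needs a Gaussian computation and at least one general theorem about information measures.

In this paper, we keep the Gaussian computation and dispense with the general theorems. We write down a random variable $T$ whose mean is one by inspection. The expectation of $\log T$ is exactly the difference between the two sides of the condition, so that the condition reads $E\log T\le0$. The mixture distribution of the samples, the posterior of the support and the information carried by the amplitudes never appear.

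The ingredients have precedents. Our weights come from the proof of Fano's inequality by $\ln t\le t-1$ [8, Sec. 4.3]; see [9] for a recent use of this elementary bound in formalizing the ingredients of Fano-type estimates. Comparison with an auxiliary output distribution is a standard converse technique [6, 7, 10]. The cancellation of quadratic forms is familiar from the maximum entropy theorem [11, Ch. 8], and support recovery is treated as a test between covariance matrices in [4]. Our contribution is to combine these devices so that one elementary inequality proves the whole result.

## 2. NONUNIFORM SAMPLING

We use the model of [2]. Fix integers $1\le p,q\le N$, and call $\rho=p/N$ the sampling density and $\Omega=q/N$ the spectral occupancy. A sampling pattern consists of distinct times $c_1,\dots,c_p\in\{0,\dots,N-1\}$. It need not be universal. A support is one of the $M=\binom Nq$ subsets $k\subseteq\{0,\dots,N-1\}$ of size $q$. Let $A_k$ be the $p\times q$ submatrix of the unitary inverse DFT matrix with entries
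$$
\frac{1}{\sqrt N}\,W^{-c_im},\qquad 1\le i\le p,\quad m\in k,\qquad W=e^{-j2\pi/N}.
$$
The noisy samples are
$$
y=A_KS+z, \tag{1}
$$
where $K$ is uniform over the supports, $S\sim\mathcal N_c(0,\sigma_S^2I_q)$ and $z\sim\mathcal N_c(0,\sigma^2I_p)$ are circularly normal, and all three are independent. Both variances are positive, and $\beta=\sigma_S^2/\sigma^2$ is the signal-to-noise ratio. Dividing $y$ by $\sigma$, we may take $\sigma^2=1$ and $\sigma_S^2=\beta$.

A decoder is a measurable map $\hat K$ from $\mathbb C^p$ to the set of supports. Its probability of error is $P_e=\Pr\{\hat K(y)\ne K\}$. We write $\log$ for $\log_2$ and put $H_b(t)=-t\log t-(1-t)\log(1-t)$, with $0\log0=0$.

Given $K=k$, the vector $y$ is circularly normal with covariance $\Sigma_k=I_p+\beta A_kA_k^H$. Its density is
$$
f_k(u)=\frac{\exp(-u^H\Sigma_k^{-1}u)}{\pi^p\det\Sigma_k}.
$$
Put $v=1+\beta\Omega$. Then
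$$
\operatorname{tr}\Sigma_k=pv,\qquad \det\Sigma_k=\det(I_q+\beta A_k^HA_k). \tag{2}
$$
The first identity holds because each entry of $A_k$ has squared modulus $1/N$. The second holds because $A_kA_k^H$ and $A_k^HA_k$ have the same nonzero eigenvalues, with multiplicity.

## 3. NECESSARY SAMPLING DENSITY

Let $g(u)=(\pi v)^{-p}\exp(-\|u\|^2/v)$ be the density of $\mathcal N_c(0,vI_p)$. For each $u$, spread a total weight of one over the supports:
$$
w(k,u)=\begin{cases}1-P_e,&k=\hat K(u),\\[2pt] P_e/(M-1),&k\ne\hat K(u).\end{cases}
$$
Consider
$$
T=M\,w(K,y)\,\frac{g(y)}{f_K(y)}.
$$
A weight vanishes only if the corresponding case has probability zero, so $T>0$ almost surely.

First, we compute the mean of $T$. The pair $(K,y)$ has density $f_k(u)/M$, and therefore
$$
E\,T=\int\sum_k w(k,u)\,g(u)\,du=1. \tag{3}
$$

Second, we compute the mean of $\log T$. The two cases of $w(K,y)$ occur with probabilities $1-P_e$ and $P_e$, so that
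$$
E\log w(K,y)=-H_b(P_e)-P_e\log(M-1). \tag{4}
$$
Given $K$, the quadratic forms $y^H\Sigma_K^{-1}y$ and $\|y\|^2/v$ have means $\operatorname{tr}(\Sigma_K^{-1}\Sigma_K)=p$ and $\operatorname{tr}(\Sigma_K)/v=p$. The exponents in $g/f_K$ thus cancel on average, leaving
$$
E\log\frac{g(y)}{f_K(y)}=E\log\det\Sigma_K-p\log v. \tag{5}
$$

Last, $\ln T\le T-1$ and Eqn. (3) give $E\log T\le0$. By Eqns. (4) and (5), this says
$$
\log M-H_b(P_e)-P_e\log(M-1)+E\log\det\Sigma_K\le p\log v.
$$
Using Eqn. (2) and dividing by $N$, we have established the result of [2].

**Theorem 1 (Necessary Condition).** *In the model (1), for every sampling pattern and every decoder with probability of error $P_e$,*
$$
\begin{aligned}
\rho\log(1+\beta\Omega)\ \ge\ &\frac1N\left(\log\binom Nq-H_b(P_e)-P_e\log\left(\binom Nq-1\right)\right)\\
&+\frac1N\,E_K\log\det\left(I_q+\beta A_K^HA_K\right).
\end{aligned} \tag{6}
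$$

The same proof covers two other readings of the statement. If the decoder uses an independent random seed, let $w$ depend on the seed as well. Eqn. (3) then holds for each value of the seed, and Eqns. (4) and (5) are unchanged.

If the decoder is only required to satisfy $P_e\le\varepsilon$, where $0<\varepsilon\le1-1/M$, define $w$ with $\varepsilon$ in place of $P_e$. Since $1-\varepsilon\ge\varepsilon/(M-1)$, we then have $E\log w(K,y)\ge-H_b(\varepsilon)-\varepsilon\log(M-1)$. Hence Eqn. (6) holds with $\varepsilon$ in place of $P_e$.

## 4. QUANTIZATION OF THE SAMPLES

The further density formulas of [2] are substitutions in Eqn. (6). Fine quantization at $R$ bits per source symbol is modeled there as independent white Gaussian noise with $\beta=2^{R/\rho}/\Omega$. Within that model, Theorem 1 gives
$$
\begin{aligned}
\rho\log\left(1+2^{R/\rho}\right)\ \ge\ &\frac{\log M-H_b(P_e)-P_e\log(M-1)}{N}\\
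&+\frac1N\,E_K\log\det\left(I_q+\frac{2^{R/\rho}}{\Omega}A_K^HA_K\right).
\end{aligned} \tag{7}
$$

To obtain a closed form, [2] adopts the idealization $A_k^HA_k=\rho I_q$ for all $k$. The last term of Eqn. (6) then becomes $\Omega\log(1+\beta\rho)$. Let $N\to\infty$ with $\rho$, $\beta$, $P_e$ and $0<\Omega<1$ fixed. Both $N^{-1}\log M$ and $N^{-1}\log(M-1)$ tend to $H_b(\Omega)$ by Stirling's formula, and the inequality becomes
$$
\rho\log(1+\beta\Omega)\ge(1-P_e)H_b(\Omega)+\Omega\log(1+\beta\rho). \tag{8}
$$
This is [2, Eqn. (9)], and setting $\beta=2^{R/\rho}/\Omega$ gives [2, Eqn. (10)]. As noted in [2], the idealization generally cannot be realized. Indeed, for $q\ge2$ it requires $N$ nonzero orthogonal vectors in $\mathbb C^p$, hence $p=N$. We therefore do not assert Eqn. (8) for arbitrary patterns.

## 5. THE CASE OF EQUALITY

This section is not needed for Theorem 1. Since the proof contains only one inequality, its cases of equality are easy to find. Let $q<N$. Equality holds in Eqn. (6) exactly when $T=1$ almost surely.

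If $p=1$, then $f_k=g$ for every $k$, so $y$ is independent of $K$. Every decoder then has $P_e=1-1/M$, which gives $w\equiv1/M$ and $T=1$.

Conversely, suppose $T=1$ almost surely. For each $k$, the continuous function $f_k/g$ agrees almost everywhere with $Mw(k,\cdot)$, which takes at most two values. It is therefore constant on $\mathbb C^p$, and so $\Sigma_k=vI_p$. If $p\ge2$, however, the $(1,2)$ entry of $\Sigma_k$ is
$$
\frac\beta N\sum_{m\in k}W^{(c_2-c_1)m}.
$$
Take a support that contains $0$ but not $1$, and replace $0$ by $1$. The entry changes by $\beta(W^{c_2-c_1}-1)/N\ne0$, so it cannot vanish for every support. We conclude:

**Proposition 2 (Equality).** *In the model (1) with $1\le q<N$, for any sampling pattern and any decoder with probability of error $P_e$, Eqn. (6) holds with equality if and only if $p=1$.*
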